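\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\inbox}[1]{\par\medskip\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newcommand{\lthm}[2]{\inbox{\begin{theorem}\label{#1}\rm #2\end{theorem}}}
\newcommand{\llem}[2]{\inbox{\begin{lemma}\label{#1}\rm #2\end{lemma}}}
\newcommand{\lcor}[2]{\inbox{\begin{corollary}\label{#1}\rm #2\end{corollary}}}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\Ej}[1]{\mathbb{E}_j\!\left[#1\right]}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
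\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\bG}{\overline{G}}
\newcommand{\bGam}{\overline{\Gamma}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\al}[1]{{\small\sf #1}}
\newcommand{\aname}{\al{ASADPREC}}
\newcommand{\dname}{\al{DADPREC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Diag}{Diag}

\title{Sharp convergence rates for asynchronous adaptive\\ first-order methods with arbitrary delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asynchronous adaptive first-order methods of Gratton and Toint, which
include block-wise AdaGrad and adaptive Muon, are analyzed on nonconvex
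functions without assuming bounded delays or an unbiased oracle. The cost of
stale gradients is shown to be governed by the smallest integer $h$ such that at
most $h$ delays exceed $h^2$, and a matching lower bound is established. For
arbitrary delays and summable variance, the worst-case rate after $t$ iterations
is of order $t^{-1/6}$, up to a logarithm, provided the number of sweeps through
the blocks is proportional to $t$. In the original setting of $L$ blocks and
delays bounded by $\tau$, the factor $\tau\sqrt{L}$ multiplying the noise term
is reduced to $\sqrt{\tau}$. For unbiased oracles, the rate
$t^{-1/4}$ is also obtained (up to logarithms) under bounded delays and bounded
variance, a case where the known bound does not tend to zero.
\end{abstract}

\section{Introduction}

This paper is concerned with computing approximate first-order critical points of
\begin{equation}\label{problem}
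\min_X F(X)=\E{f(X,\xi)},
\end{equation}
where $F$ is smooth and possibly nonconvex, when several processors update
disjoint blocks of $X$ in shared memory without waiting for each other. Gratton
and Toint \cite{GT} proposed the \aname\ framework for this purpose. Each of its
$L$ blocks has its own norm and adaptive preconditioner, and no knowledge of the
Lipschitz constant or of the delays is required. Their main result
\cite[Theorem~3.1]{GT} is the bound
\begin{equation}\label{old}
\frac{1}{t+1}\sum_{j=0}^t\E{\|\nabla F(X_j)\|_*}
\le\frac{\kappa_a+\kappa_b\sqrt{N\log(\Theta_t)}+\kappa_\circ\tau\sqrt{L}\,\Theta_t}{\sqrt{t+1}}.
\end{equation}
Here $N$ is the dimension, $\tau$ bounds the delays, $\kappa_a$, $\kappa_b$ and
$\kappa_\circ$ are independent of $t$, and $\Theta_t$ grows like
$\nu_t\sqrt{\log\nu_t}$, where $\nu_t^2$ is the cumulative variance of the
gradient oracle. Three features limit the reach of this result.
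\begin{description}
\item[Delays.] The bound depends on the largest delay. A single processor
stalling once for $\sqrt{t}$ iterations makes it uninformative.
\item[Bias.] The oracle must be unbiased for the gradient at the \emph{current}
iterate. A gradient computed at an outdated iterate generally is not.
\item[Variance.] If the variance does not decrease, then $\nu_t$ is of order
$\sqrt{t}$ and the right-hand side of \eqref{old} does not tend to zero.
\end{description}

We first recall how earlier proposals deal with delays. The analysis of
\al{Hogwild!} \cite{Hog} uses a bound on the delays and a correspondingly small
stepsize. Unbounded delays are allowed for block-coordinate descent in
\cite{SHY}, with stepsizes that depend on the delays or on their distribution. The
asynchronous adaptive method of \cite{Xu} updates the full vector of variables
and is analyzed for bounded staleness. The stepsizes of \cite{Wu} are computed
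from measured delays. For full-vector stochastic gradient methods with suitably
tuned stepsizes, \cite{Mish,Kol} replace the largest delay by the number of
workers or by the average delay. More recently, \al{Ringmaster LMO} \cite{Ring}
handles \al{Muon}-type steps by means of a delay threshold, and \al{bAdag}
\cite{Ser} is a block-coordinate \al{AdaGrad} with cyclic, random or greedy
block selection. Table~\ref{tab:survey} summarizes the asynchronous proposals.
None of them describes what happens when an adaptive block method applies every
step it computes, however late.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|}
\hline
 & update & stepsize & treatment of long delays\\
\hline
\al{Hogwild!} \cite{Hog} & sparse & small & excluded\\
\cite{SHY,Wu} & block & delay-dependent & smaller stepsize\\
\cite{Xu} & full & adaptive & excluded\\
\cite{Mish,Kol} & full & tuned or delay-dependent & allowed\\
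\al{Ringmaster LMO} \cite{Ring} & full & prescribed & gradient discarded\\
\aname\ \cite{GT} & block & adaptive & excluded\\
this paper & block & adaptive & allowed\\
\hline
\end{tabular}
\caption{\label{tab:survey}Delays in the analysis of asynchronous first-order methods.}
\end{table}

As for variance, rates of order $t^{-1/4}$ (up to logarithms) are known for
several synchronous adaptive methods \cite{WWB,Wang,Xie,LDL}. The slow rate given
by the synchronous precursor \cite{GTsync} of \eqref{old} for slowly decreasing
variance is pointed out in \cite{LDL}.

Our contribution is an analysis of the \emph{unmodified} algorithms of \cite{GT}
for arbitrary schedules.
\begin{enumerate}
\item We remove both the bound on the delays and the unbiasedness assumption
(Theorem~\ref{thm:main}). Stale gradients enter the new bound only through the
smallest $h$ such that at most $h$ delays exceed $h^2$. Under the assumptions of
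\cite{GT}, the factor $\tau\sqrt{L}$ in front of $\Theta_t$ becomes $\sqrt{\tau}$.
\item We show that this dependence on the delays is the correct one
(Theorem~\ref{thm:lower}). In particular, with exact gradients and arbitrary
delays, the worst-case rate is $t^{-1/6}$ up to a logarithm when the number of
sweeps is proportional to $t$. A bounded average delay is therefore not enough
to retain the rate $t^{-1/2}$, in contrast with the methods of \cite{Mish,Kol}.
\item For oracles that have bounded variance and are unbiased at the point
actually read, we replace $\nu_t$ by $\sqrt{\nu_t}$, up to logarithms. This requires no tuning for
\al{AdaGrad}-type blocks (Theorem~\ref{thm:var}), and tuned momentum and stepsize
parameters when \al{Muon} blocks are present (Theorem~\ref{thm:mom}).
\end{enumerate}

Section~\ref{s:algo} describes the algorithms and their schedules.
Section~\ref{s:conv} states the main theorem, Section~\ref{s:sharp} examines its
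sharpness and Section~\ref{s:var} considers non-vanishing variance.
Section~\ref{s:concl} concludes. The detailed proofs are collected in three appendices.

\textbf{Notations:} We write $\ip{A,B}=\tr(A^TB)$ and denote the associated
Euclidean (Frobenius) norm by $\|\cdot\|_F$, the spectral norm by $\|\cdot\|_2$
and the L\"owner order by $\preceq$. For integers $a\le b$, the interval of
iterations $[a,b)$ is $\{a,\ldots,b-1\}$.

\section{The asynchronous framework and its schedules}\label{s:algo}

As in \cite{GT}, the variables are split into blocks $X_\ell\in\R^{n_\ell\times
m_\ell}$, $\ell\in\{1,\ldots,L\}$, each with a norm $\|\cdot\|_\ell$ and its dual
$\|\cdot\|_{*,\ell}$. The product space has the mutually dual norms
\begin{equation}\label{norms}
\|V\|^2=\sum_{\ell=1}^L\|V_\ell\|_\ell^2
\qquad\mbox{and}\qquad
\|U\|_*^2=\sum_{\ell=1}^L\|U_\ell\|_{*,\ell}^2 .
\end{equation}
A \emph{method} for block $\ell$ is a pair $(\calU,\calN)$, where $\calU(G)^2$
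is a symmetric positive semidefinite matrix used to update the preconditioner
and $\calN$ is a normalization operator with $\|\calN(Z)\|_\ell\le1$. We denote
by $N$ the sum of the orders of the $L$ preconditioners, which is at most the
number of variables. We set $G(X)=\nabla F(X)$ and $G_j=G(X_j)$, with blocks $G_{j,\ell}$.

In \aname, a processor reserves a block, computes a step for it from its copy of
the shared memory, and writes the result. Numbering the writes leads to the
following delayed framework \cite[Section~2]{GT}, in which we make the delays explicit.

\inbox{\smallskip
{\bf Algorithm 2.1: \dname}\\[1ex]
The data are $X_0$ and $\eta,\varsigma>0$, and $\Pi_{-1,\ell}=\varsigma I$ for all $\ell$.
For $j=0,1,\ldots$
\begin{enumerate}
\item A nonempty set $\calA_j\subseteq\{1,\ldots,L\}$ of active blocks is given.
Each $\ell\in\calA_j$ comes with a delay $\tau_{j,\ell}\in\{0,\ldots,j\}$ such
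that block $\ell$ is inactive during $[j-\tau_{j,\ell},j)$.
\item For $\ell\in\calA_j$, obtain an approximation $\tG_{j,\ell}$ of the delayed
gradient $\bG_{j,\ell}=G_{j-\tau_{j,\ell},\ell}$, choose a method
$(\calU_{j,\ell},\calN_{j,\ell})$ and set
\begin{align*}
\Pi_{j,\ell}&=\Pi_{j-1,\ell}+\calU_{j,\ell}(\tG_{j,\ell})^2,\\
Z_{j,\ell}&=\Pi_{j,\ell}^{-1/2}\tG_{j,\ell},\\
X_{j+1,\ell}&=X_{j,\ell}-\eta\,\|Z_{j,\ell}\|_{*,\ell}\,\calN_{j,\ell}(Z_{j,\ell}).
\end{align*}
\item For $\ell\notin\calA_j$, set $\Pi_{j,\ell}=\Pi_{j-1,\ell}$, $Z_{j,\ell}=0$
and $X_{j+1,\ell}=X_{j,\ell}$.
\end{enumerate}}

The condition in Step~1 expresses that a reserved block is not modified by other
processors, as is the case in \cite{GT}. The active sets and the delays form the
\emph{schedule}. It may be random, and may depend on the iterates and on the samples.

We split $\{0,\ldots,t\}$ into consecutive \emph{rounds}
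$\calR_1,\ldots,\calR_{K_t}$. A round ends as soon as every block has been active
in it, except that the last one may be cut short at $t$. For a finite family
$a=(a_i)$ of nonnegative integers, we define its \emph{index}
\[
\ind(a)=\min\big\{k\in\{0,1,2,\ldots\}\ \big|\ a_i>k^2\mbox{ for at most $k$ values of }i\big\},
\]
which resembles Hirsch's citation index, and we set
\[
h_t=\ind\big(\tau_{j,\ell}:\,j\le t,\ \ell\in\calA_j\big)
\qquad\mbox{and}\qquad
q_t=\ind\big(|\calR_r|:\,r\le K_t\big)\ge1 .
\]
Two properties of these numbers will be used.
\begin{enumerate}
\item Clearly $\ind(a)\le\lceil(\max_ia_i)^{1/2}\rceil$. If every block is
active at least once in any $\tau$ consecutive iterations, we call the schedule
\emph{$\tau$-bounded}. This is how the bounded-delay assumption is used in the
proof of \eqref{old}. Delays and round lengths are then at most $\tau$, so that
$h_t,q_t\le\lceil\sqrt\tau\rceil$.
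\item At most $k^{-2}\sum_ia_i$ terms exceed $k^2$, and thus
$\ind(a)\le\lceil(\sum_ia_i)^{1/3}\rceil$. The intervals $[j-\tau_{j,\ell},j)$
associated with one block are disjoint, and so are the rounds. Hence, \emph{for
every schedule},
\begin{equation}\label{cube}
h_t,\,q_t\le\big\lceil(L(t+1))^{1/3}\big\rceil .
\end{equation}
\end{enumerate}

\section{Convergence of {\large\sf DADPREC} with arbitrary delays}\label{s:conv}

We keep five of the seven assumptions of \cite{GT}. The point $X_0$ is deterministic.

\begin{assumption}[Boundedness]\label{a:low}
$F(X)\ge\flow$ for all $X$. We write $\delta=F(X_0)-\flow$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
$F$ is differentiable and $\|G(X)-G(Y)\|_*\le L_G\|X-Y\|$ for all $X,Y$.
\end{assumption}

\begin{assumption}[Structural identities]\label{a:ident}
For all $j\ge0$ and $\ell\in\calA_j$,
\[
\|Z_{j,\ell}\|_{*,\ell}\ip{\tG_{j,\ell},\calN_{j,\ell}(Z_{j,\ell})}
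=\tr\big(\Pi_{j,\ell}^{-1/2}\calU_{j,\ell}(\tG_{j,\ell})^2\big),
\qquad
\|Z_{j,\ell}\|_{*,\ell}^2=\tr\big(\Pi_{j,\ell}^{-1}\calU_{j,\ell}(\tG_{j,\ell})^2\big).
\]
\end{assumption}

\begin{assumption}[Gradient-preconditioner compatibility]\label{a:compat}
For some $\kappa_\circ>0$, every method used on block $\ell$ satisfies
$\|G\|_{*,\ell}^2\le\kappa_\circ^2\tr(\calU(G)^2)$ for all $G$.
\end{assumption}

\begin{assumption}[Cumulative error]\label{a:err}
There are constants $\nu_t,\omega\ge0$ such that
\[
\E{\sum_{j=0}^t\sum_{\ell\in\calA_j}\|\tG_{j,\ell}-\bG_{j,\ell}\|_{*,\ell}^2}
\le\nu_t^2+\omega^2\,\E{\sum_{j=0}^t\|Z_j\|_*^2}.
\]
\end{assumption}

Assumptions~\ref{a:ident} and \ref{a:compat} are written in the form used in the
proofs of \cite{GT}. They hold for \al{AdaNorm}, diagonal and full \al{AdaGrad}
and adaptive \al{Muon} \cite{GTsync}. In \cite{GT}, the oracle is compared with
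$G_{j,\ell}$ instead of $\bG_{j,\ell}$. That setting is recovered by declaring
all $\tau_{j,\ell}$ to be zero, in which case $h_t=0$.

We measure criticality by the \emph{largest} gradient of each round, through
\[
\Gamma_t=\left(\sum_{r=1}^{K_t}\max_{j\in\calR_r}\|G_j\|_*^2\right)^{1/2}.
\]
This quantity controls the usual measures, since, by its definition and the
Cauchy-Schwarz inequality,
\begin{equation}\label{measures}
\min_{j\le t}\|G_j\|_*\le\frac{\Gamma_t}{\sqrt{K_t}}
\qquad\mbox{and}\qquad
\sum_{j=0}^t\|G_j\|_*\le\Gamma_t\left(\sum_{r=1}^{K_t}|\calR_r|^2\right)^{1/2}.
\end{equation}
Our main result is the following.

\lthm{thm:main}{
Let $t\ge0$ and let Assumptions~\ref{a:low} to \ref{a:err} hold for a \dname\
algorithm with an arbitrary schedule. Then
\begin{equation}\label{main}
\E{\Gamma_t}\le(\kappa_\circ+2)\,\Theta_t+9L_G\eta\sqrt{\Delta_t\,\E{(h_t+q_t)^2}},
\end{equation}
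where
\begin{equation}\label{Theta}
\Theta_t=2N\sqrt\varsigma+\frac{4\delta}{\eta}
+6\nu_t\sqrt{N\log\Big(e+\frac{3\nu_t}{\sqrt{N\varsigma}}\Big)}
+8N\,\E{w_t\log\Big(1+\frac{8w_t}{\sqrt\varsigma}\Big)},
\end{equation}
\[
w_t=\omega+L_G\eta\big(9h_t+\tfrac12\big)
\qquad\mbox{and}\qquad
\Delta_t=2N\log\Big(\frac{\Theta_t}{N\sqrt\varsigma}\Big).
\]
Moreover $\Delta_t\ge N$, and $2w\Delta_t\le\Theta_t$ for every constant $w\ge0$
such that $w\le w_t$ almost surely.
}

\begin{proof}The argument is given in Appendix~1.\end{proof}

A few very long delays do little harm for the following reason. However old it
is, a gradient $G_j$ is bounded in terms of the largest objective value met so
far. The sum of the squared adaptive steps grows only logarithmically, so a few
late steps cannot raise this value by much. These two estimates can be combined
without any reference to the length of the delays.

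We now specialize the theorem to the two extreme types of schedule.

\lcor{cor:rates}{
Let Assumptions~\ref{a:low} to \ref{a:err} hold.
\begin{enumerate}
\item[(i)] If the schedule is $\tau$-bounded, then
\begin{equation}\label{bounded}
\frac1{t+1}\sum_{j=0}^t\E{\|G_j\|_*}
\le\frac{(\kappa_\circ+2)\sqrt\tau\,\Theta_t+36\,\tau L_G\eta\sqrt{\Delta_t}}{\sqrt{t+1}}.
\end{equation}
\item[(ii)] For any schedule, and with constants independent of it,
\[
\E{\sqrt{K_t}\,\min_{j\le t}\|G_j\|_*}
=\calO\Big(t^{1/3}\log t+\nu_t\sqrt{\log(e+\nu_t)}\Big).
\]
If $K_t\ge\kappa t$ for some constant $\kappa>0$ and $\nu_t=\calO(t^{1/3})$, then
\begin{equation}\label{sixth}
\E{\min_{j\le t}\|G_j\|_*}=\calO\big(t^{-1/6}\log t\big).
\end{equation}
\end{enumerate}
}

\begin{proof}
For (i), use \eqref{main} and \eqref{measures} with $h_t+q_t\le4\sqrt\tau$ and
$\sum_r|\calR_r|^2\le\tau(t+1)$. For (ii), use \eqref{main} and \eqref{measures}
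with \eqref{cube}.
\end{proof}

These statements call for three comments.
\begin{enumerate}
\item In the setting of \cite{GT} we have $h_t=0$. Our $\Theta_t$ is then
independent of $\tau$, bounds the same expected trace as its namesake in
\eqref{old}, and has the same order in $\nu_t$ and $\omega$. Its factor
$\tau\sqrt L$ is replaced by $\sqrt\tau$ in \eqref{bounded}, and the remaining
term is only logarithmic in $\Theta_t$. Because
$L_G\eta\sqrt{\Delta_t}\le\Theta_t/\sqrt N$, the whole numerator of
\eqref{bounded} is at most $[(\kappa_\circ+2)\sqrt\tau+36\tau/\sqrt N]\,\Theta_t$.
\item Neither unbiasedness nor independence is used. The theorem therefore also
applies to each realization separately, with $\omega=0$ and $\nu_t^2$ equal to
the realized sum of squared errors.
\item Inconsistent reads can be counted as oracle errors. Suppose that each block
of the point $Y$ read for the update $(j,\ell)$ comes from one of
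$X_a,\ldots,X_b$, where $a=j-\tau_{j,\ell}$ and $b=\min[a+c,j]$. Then
$\|Y-X_a\|^2\le c\,\eta^2\sum_{i\in[a,j)}\|Z_i\|_*^2$, and each iteration
belongs to at most $L$ intervals $[a,j)$. If Assumption~\ref{a:err} holds with
$G(Y)_\ell$ in place of $\bG_{j,\ell}$, it thus holds as stated with $2\nu_t^2$
and $2\omega^2+2cLL_G^2\eta^2$ in place of $\nu_t^2$ and $\omega^2$.
\end{enumerate}

\section{Sharpness of the dependence on delays}\label{s:sharp}

We now show that the role of $h_t$ is not an artefact of the proof. Consider three
blocks $x\in\R^n$, $y\in\R^n$ and $z\in\R$ with Euclidean norms, each updated by
diagonal \al{AdaGrad}. Every component then moves by $-\eta g/\sqrt{\Pi}$, where
$g$ is the partial derivative just received and $\Pi$ is $\varsigma$ plus the
sum of the squares of all those received so far. For $n=1$, all the methods
named above reduce to this one.

For an integer $h\ge1$, let $\calS_h$ be the schedule made of $h$ copies of the
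following round:
\begin{quote}
update $x$ $2h^2$ times with zero delay, then $y$ once with delay $h^2$, then $z$
once with zero delay.
\end{quote}

\lthm{thm:lower}{
Let $h,n\ge1$ be integers, and let $\eta,\varsigma,L_G,\delta>0$ and
$\Lambda\in[1,h]$ satisfy $\varsigma e^\Lambda\le(L_G\eta/32)^2$ and
$\delta\ge nL_G\eta^2/100$. Let
\begin{equation}\label{AK}
A=\delta+\frac{nL_G\eta^2h\Lambda}{54}
\qquad\mbox{and}\qquad
K\ge\frac{216A^3}{L_G\eta^2\delta^2}.
\end{equation}
There exists a function $F$ satisfying Assumptions~\ref{a:low} and \ref{a:smooth},
with $F(0)=0$ and $\flow=-\delta$, that has the following property. If \dname\
is started at $X_0=0$ with $\tG_{j,\ell}=\bG_{j,\ell}$, and if its schedule
begins with $\calS_h$ and updates $z$ at most $K$ times in $\{0,\ldots,t\}$, then
\begin{equation}\label{lower}
\min_{j\le t}\|G_j\|_*\ge\frac1{4\sqrt K}\left(\frac\delta\eta+\frac{nL_G\eta\,h\Lambda}{54}\right).
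\end{equation}
}

\begin{proof}The function is constructed in Appendix~2.\end{proof}

To compare \eqref{lower} with \eqref{main}, continue $\calS_h$ by cyclic updates
with zero delay until $K$ rounds are completed. Then $h_t=h$, $q_t\le2h$,
$N=2n+1$, $\kappa_\circ=1$ and $\nu_t=\omega=0$. Writing
$\chi=(L_G\eta/32)^2/\varsigma$, Theorem~\ref{thm:main} gives
\[
\min_{j\le t}\|G_j\|_*\le\frac{C}{\sqrt K}\left(\frac\delta\eta+nL_G\eta\,h\log(h\chi)\right)
\]
for an absolute constant $C$, while \eqref{lower} holds with
$\Lambda=\min[h,\log\chi]$. If $\max[e,h]\le\chi\le e^h$, the two bounds
\emph{agree up to an absolute constant}, jointly in $\delta$, $\eta$, $L_G$, $N$,
$h$ and $K$. For fixed $\chi\ge e$, they differ by a factor $\calO(\log h)$.

This example has only $h$ nonzero delays, all equal to $h^2$, whereas any family
of delays with index larger than $h$ contains more than $h$ delays exceeding
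$h^2$. No bound that is monotone in the sorted list of delays can therefore do
essentially better than the index.

If we instead repeat the round of $\calS_h$ throughout, the schedule is
$\tau$-bounded with $\tau=2h^2+2$, and $K=(t+1)/\tau$. The lower bound is then of
order $(\sqrt\tau\,\delta/\eta+\tau NL_G\eta\Lambda)/\sqrt{t+1}$. The powers of
$\tau$ that \eqref{bounded} gives for exact delayed gradients are thus optimal.
So is the exponent in \eqref{sixth}.

\lcor{cor:sixth}{
Fix $\eta,\varsigma,L_G,\delta>0$ with $\varsigma e\le(L_G\eta/32)^2$ and
$\delta\ge L_G\eta^2/100$. There is a $c>0$ such that, for every large enough
$t$, there are a function of three variables satisfying Assumptions~\ref{a:low}
and \ref{a:smooth}, and a schedule with $K_t\ge t/4$ and average delay at most
one, for which \dname\ with exact delayed gradients gives
\[
\min_{j\le t}\|G_j\|_*\ge c\,t^{-1/6}.
\]
}

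\begin{proof}
Take $n=\Lambda=1$, $K=t+1$ and $h=\lfloor\epsilon t^{1/3}\rfloor$. If
$\epsilon>0$ is small enough and $t$ is large, \eqref{AK} holds and the length
$2h^3+2h$ of $\calS_h$ is at most $t/8$. Continue cyclically with zero delays.
Then $K_t\ge t/4$, the delays sum to $h^3\le t$, and the right-hand side of
\eqref{lower} is at least $L_G\eta h/(216\sqrt{t+1})$.
\end{proof}

\section{Convergence with non-vanishing variance}\label{s:var}

The dependence on $\nu_t$ can be improved if the oracle is unbiased. We only
require this at the point where the gradient is computed.

\begin{assumption}[Unbiased delayed oracle]\label{a:unb}
There is a filtration $(\calF_j)$ such that $\calA_j$, the delays $\tau_{j,\ell}$
and all quantities generated before iteration $j$ are $\calF_j$-measurable.
For some $\sigma>0$, all $j$ and all $\ell\in\calA_j$,
\[
\Ej{\tG_{j,\ell}}=\bG_{j,\ell}
\qquad\mbox{and}\qquad
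\Ej{\|\tG_{j,\ell}-\bG_{j,\ell}\|_{*,\ell}^2}\le\sigma^2,
\]
where $\mathbb{E}_j$ is the expectation conditioned on $\calF_j$.
\end{assumption}

\subsection{Results without momentum}

We call block $\ell$ \emph{Euclidean} if its norm is $\|\cdot\|_F$ and it uses a
fixed method with $\calN(Z)=Z/\|Z\|_F$ for $Z\neq0$ and
\begin{equation}\label{eucl}
\calU(G)^2=\frac{\|G\|_F^2}{n_\ell}I_{n_\ell},
\qquad\calU(G)^2=\Diag(GG^T)
\qquad\mbox{or}\qquad\calU(G)^2=GG^T,
\end{equation}
where $\Diag$ keeps the diagonal of a matrix. These choices cover \al{AdaNorm},
diagonal and full \al{AdaGrad} and one-sided \al{Shampoo}. In each case
$\tr(\Pi^p\,\calU(G)^2)=\tr(\Pi^pGG^T)$ for all $p$ and all preconditioners $\Pi$
generated by the method. Assumptions~\ref{a:ident} and \ref{a:compat}
follow, with $\kappa_\circ=1$.

\lthm{thm:var}{
Let all blocks be Euclidean, let Assumptions~\ref{a:low} to \ref{a:unb} hold, and
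let $k_t$ be a constant with $h_t+q_t\le k_t$ almost surely. Then
\[
\E{\Gamma_t}\le3\Psi_t+\sqrt{\Psi_t\big(\sqrt\varsigma+\sigma+\nu_t+\omega\sqrt{\Delta_t}\big)},
\quad\mbox{where}\quad
\Psi_t=\frac{4\delta}\eta+\big(81\sigma+38k_tL_G\eta\big)\Delta_t .
\]
}

\begin{proof}The argument is given in Appendix~3.\end{proof}

Consider the variance model of \cite[Corollary~3.2]{GT}, in which the conditional
variance at the $i$-th update of block $\ell$ is at most
$\sigma_\ell^2/i^\alpha+\omega^2\mathbb{E}_j[\|Z_{j,\ell}\|_{*,\ell}^2]$, and let
$0\le\alpha<1$. Since $\|Z_{j,\ell}\|_{*,\ell}^2\le N$, the variance is bounded,
and we may take $\nu_t^2=\calO(t^{1-\alpha})$. For $\tau$-bounded schedules,
Theorem~\ref{thm:var} and \eqref{measures} give
\[
\frac1{t+1}\sum_{j=0}^t\E{\|G_j\|_*}=\calO\big(t^{-(1+\alpha)/4}\sqrt{\log t}\big),
\]
whereas \eqref{old} gives $\calO(t^{-\alpha/2}\sqrt{\log t})$. The exponent is
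strictly better for every $\alpha<1$, and it equals the synchronous exponent
$1/4$ for $\alpha=0$. With $\alpha=0$, arbitrary delays and $K_t\ge\kappa t$, we
still obtain from \eqref{cube} that
$\E{\min_{j\le t}\|G_j\|_*}=\calO(t^{-1/12}\sqrt{\log t})$.

\subsection{Results with momentum}

Bounded variance alone is not sufficient for momentum-less adaptive \al{Muon}, as
an example in \cite{GTsync} shows. For normalized gradient methods, a known remedy
is a momentum parameter close to one \cite{CM}. Because Theorem~\ref{thm:main}
accepts biased oracles, this idea transfers to the \al{DADPREC.MM} variant of
\cite{GT}. In this variant, $\tG_{j,\ell}$ is replaced in the updates of Step~2
and in Assumption~\ref{a:ident} by
\[
M_{j,\ell}=(1-\beta)M_{j',\ell}+\beta\,\tG_{j,\ell},
\]
where $j'$ is the preceding iteration at which block $\ell$ was active and
$\beta\in(0,1]$. At the first update of a block, $M_{j,\ell}=\tG_{j,\ell}$.

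\lthm{thm:mom}{
Let Assumptions~\ref{a:low} to \ref{a:unb} hold for a \al{DADPREC.MM} algorithm
with a $\tau$-bounded schedule and $\eta=\eta_0\sqrt\beta$, where $\eta_0>0$. Then
\[
\frac1{t+1}\sum_{j=0}^t\E{\|G_j\|_*}
=\calO\left(\frac{\big(\beta^{-1/2}+\nu_t\beta^{1/2}\big)\log(2+\nu_t+1/\beta)}{\sqrt{t+1}}\right),
\]
with constants independent of $t$, $\beta$ and $\nu_t$.
}

\begin{proof}The argument is given in Appendix~3.\end{proof}

The choice $\beta=1/(1+\nu_t)$ replaces $\nu_t$ by $\sqrt{\nu_t}$, up to a
logarithm, for the whole class. Since $\nu_t^2=L\sigma^2(t+1)$ is always
admissible, the choice $\beta=(t+1)^{-1/2}$ gives the rate $\calO(t^{-1/4}\log t)$.
It requires the horizon $t$, but not $L_G$, $\sigma$ or $\tau$.

\section{Conclusions and perspectives}\label{s:concl}

We have shown that the \aname\ methods can be analyzed for every schedule and
for biased oracles. The effect of stale gradients is measured by the index $h_t$,
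which never exceeds the square root of the largest delay or the cube root of the
total delay (both rounded up). A matching example identifies $1/6$ as the exact
worst-case exponent for arbitrary delays when the number of rounds is proportional to $t$.

Several questions remain. Our lower bounds concern these particular algorithms,
use functions that depend on the horizon, and leave a logarithmic gap in
\eqref{sixth}. We do not know whether the exponent $1/12$ obtained for arbitrary
delays and non-vanishing variance is optimal, or how Theorem~\ref{thm:mom}
extends to unbounded delays.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}
\section*{Appendix 1: Detailed analysis for arbitrary delays}

We fix $t$ and write $h=h_t$ and $q=q_t$. The symbol $\sum_{j,\ell}$ denotes a sum
over all $j\le t$ and $\ell\in\calA_j$, and $\sum_{j<s,\ell}$ its restriction to
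$j<s$. We define
\[
D=\sum_{j,\ell}\|Z_{j,\ell}\|_{*,\ell}^2,\qquad
\calE^2=\sum_{j,\ell}\|\tG_{j,\ell}-\bG_{j,\ell}\|_{*,\ell}^2,\qquad
\bGam^2=\sum_{j,\ell}\|\bG_{j,\ell}\|_{*,\ell}^2,
\]
\[
V_s=\sum_{\ell=1}^L\tr(\Pi_{s,\ell}^{1/2}),\qquad
\Phi=\max_{0\le s\le t+1}F(X_s)-\flow,\qquad
S_{j,\ell}=\|Z_{j,\ell}\|_{*,\ell}\,\calN_{j,\ell}(Z_{j,\ell}).
\]
The step on an active block is $-\eta S_{j,\ell}$, and
$\|S_{j,\ell}\|_\ell\le\|Z_{j,\ell}\|_{*,\ell}$. Assumption~\ref{a:smooth} gives
\begin{equation}\label{descent}
F(Y)\le F(X)+\ip{G(X),Y-X}+\tfrac12L_G\|Y-X\|^2 .
\end{equation}
Minimizing the right-hand side over $Y$ and using Assumption~\ref{a:low}, we obtain
\begin{equation}\label{self}
\|G_j\|_*^2\le2L_G\big(F(X_j)-\flow\big)\le2L_G\Phi\qquad(j\le t+1).
\end{equation}
The next four lemmas hold for every realization under Assumptions~\ref{a:low} to
\ref{a:compat}. The first collects trace estimates from \cite{GT,GTsync}, whose
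short proofs we include.

\llem{l:trace}{
For $0\le s\le t+1$, we have
$0\le V_{s-1}-N\sqrt\varsigma\le\sum_{j<s,\ell}\langle\tG_{j,\ell},S_{j,\ell}\rangle$.
In addition,
\[
D\le N(t+1),\qquad
D\le2N\log\Big(\frac{V_t}{N\sqrt\varsigma}\Big)
\qquad\mbox{and}\qquad
\bGam\le\kappa_\circ V_t+\calE .
\]
}

\begin{proof}
Let $\ell\in\calA_j$ and $A=\Pi_{j-1,\ell}\preceq B=\Pi_{j,\ell}$. Since
$B^{-1/2}\preceq A^{-1/2}$, Assumption~\ref{a:ident} gives
\[
\ip{\tG_{j,\ell},S_{j,\ell}}=\tr(B^{1/2})-\tr(B^{-1/2}A)\ge\tr(B^{1/2})-\tr(A^{1/2})\ge0,
\]
and the first claim follows by summation. The eigenvalues of $B^{-1}A$ lie in
$(0,1]$. Hence $\|Z_{j,\ell}\|_{*,\ell}^2=\tr(I-B^{-1}A)$ is bounded both by the
order of $B$ and by $\log\det B-\log\det A$. The first bound gives $D\le N(t+1)$.
The second gives $D\le2\sum_{i=1}^N\log\sqrt{\lambda_i/\varsigma}$, where the
$\lambda_i$ are the eigenvalues of the matrices $\Pi_{t,\ell}$, and we conclude
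by concavity of the logarithm. Finally, Assumption~\ref{a:compat} gives
$\sum_{j,\ell}\|\tG_{j,\ell}\|_{*,\ell}^2\le\kappa_\circ^2\sum_i\lambda_i\le\kappa_\circ^2V_t^2$,
and the last claim follows from the triangle inequality.
\end{proof}

We next bound the variation of the block gradients over short intervals. To
avoid a factor depending on $L$, we use the dyadic decomposition familiar from the
Rademacher-Menshov inequality. A related saving was obtained in \cite{SH} for
cyclic methods on quadratics, by triangular truncation.

\llem{l:dyadic}{
Let $k\ge0$. For each block $\ell$, let $\calW_\ell$ be a family of disjoint
intervals $[a,b)\subseteq\{0,\ldots,t\}$ of length at most $k^2$. Then
\[
\left(\sum_{\ell=1}^L\sum_{[a,b)\in\calW_\ell}\|G_{b,\ell}-G_{a,\ell}\|_{*,\ell}^2\right)^{1/2}
\le5kL_G\eta\sqrt D .
\]
}

\begin{proof}
For $I=[a,b)$, write $d_\ell(I)=G_{b,\ell}-G_{a,\ell}$. By \eqref{norms},
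Assumption~\ref{a:smooth} and the Cauchy-Schwarz inequality,
\begin{equation}\label{joint}
\sum_{\ell=1}^L\|d_\ell(I)\|_{*,\ell}^2\le L_G^2\|X_b-X_a\|^2
\le L_G^2\eta^2\,|I|\sum_{j\in I}\|Z_j\|_*^2 .
\end{equation}
Call $[p2^i,(p+1)2^i)$ a dyadic interval of level $i$. Each $W\in\calW_\ell$ is
partitioned by its maximal dyadic subintervals. At most two of these have the same
level, because the parent of the middle one of three would be contained in $W$.
Let $d^{\,i}_\ell(W)$ be the sum of $d_\ell(I)$ over those of level $i$, so that
$d_\ell(W)=\sum_{i:\,2^i\le k^2}d^{\,i}_\ell(W)$.

For a given $\ell$, a dyadic interval is used by at most one $W\in\calW_\ell$.
The dyadic intervals of level $i$ are disjoint. Summing \eqref{joint} over those
contained in $\{0,\ldots,t\}$ thus gives
\[
\sum_{\ell=1}^L\sum_{W\in\calW_\ell}\|d^{\,i}_\ell(W)\|_{*,\ell}^2
\le2\sum_{I\text{ of level }i}\ \sum_{\ell=1}^L\|d_\ell(I)\|_{*,\ell}^2
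\le2^{i+1}L_G^2\eta^2D .
\]
The result follows from Minkowski's inequality and
$\sum_{i:\,2^i\le k^2}2^{(i+1)/2}\le\sqrt2\,k/(1-2^{-1/2})\le5k$.
\end{proof}

We apply this lemma to the intervals $[j-\tau_{j,\ell},j)$ with
$\tau_{j,\ell}\le h^2$. At most $h$ updates remain, and we use \eqref{self} for
these. This yields
\begin{equation}\label{stale}
\left(\sum_{j,\ell}\|\bG_{j,\ell}-G_{j,\ell}\|_{*,\ell}^2\right)^{1/2}
\le5hL_G\eta\sqrt D+\sqrt{8hL_G\Phi}.
\end{equation}
Setting a few long delays apart recalls the skipping technique for delayed bandits
\cite{TCS}. Here, however, the late updates are applied and no a priori bound on
their effect is available. The next lemma supplies one by bounding $\Phi$.

\llem{l:energy}{
Let $R\ge0$ and $A_0,\ldots,A_{t+1}\ge0$ satisfy
$\sum_{j<s,\ell}\langle\bG_{j,\ell},S_{j,\ell}\rangle\ge A_s-R$ for $0\le s\le t+1$. Then
\[
\max\Big[\frac\Phi\eta,\,A_{t+1}\Big]\le\frac{2\delta}\eta+2R+L_G\eta(18h+1)D .
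\]
}

\begin{proof}
Sum \eqref{descent} over the first $s$ iterations and write
$G_{j,\ell}=\bG_{j,\ell}+(G_{j,\ell}-\bG_{j,\ell})$. The Cauchy-Schwarz inequality
and \eqref{stale} give
\[
F(X_s)-\flow+\eta A_s
\le\delta+\eta R+\eta\sqrt D\Big(5hL_G\eta\sqrt D+\sqrt{8hL_G\Phi}\Big)+\tfrac12L_G\eta^2D .
\]
Since $\eta\sqrt{8hL_GD\Phi}\le4hL_G\eta^2D+\frac12\Phi$, the right-hand side is at most
$B+\frac12\Phi$, where $B=\delta+\eta R+L_G\eta^2(9h+\frac12)D$. Maximizing over $s$ gives
$\Phi\le2B$. Taking $s=t+1$ then gives $\eta A_{t+1}\le B+\frac12\Phi\le2B$.
\end{proof}

It remains to pass from delayed block gradients to full gradients.

\llem{l:rounds}{
We have $\ \Gamma_t\le\bGam+\Phi/\eta+L_G\eta(h+q)(5\sqrt D+4)$.
}

\begin{proof}
Call a round regular if every block is active in it and its length is at most
$q^2$. At most $q+1\le2q$ rounds are not regular. By \eqref{self}, they contribute
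at most $4qL_G\Phi$ to $\Gamma_t^2$.

In a regular round, let $i$ be an iteration with largest gradient norm and, for
each $\ell$, let $j$ be an iteration at which block $\ell$ is active. Then
\[
G_{i,\ell}=\bG_{j,\ell}+(G_{j,\ell}-\bG_{j,\ell})+(G_{i,\ell}-G_{j,\ell}).
\]
For a fixed $\ell$, the intervals between $i$ and $j$ lie in different rounds, so
Lemma~\ref{l:dyadic} applies to the last term with $k=q$. Minkowski's inequality
and \eqref{stale} give
\[
\Gamma_t\le\bGam+5(h+q)L_G\eta\sqrt D+\sqrt{8hL_G\Phi}+\sqrt{4qL_G\Phi}.
\]
The last two terms are at most $\Phi/(2\eta)+4hL_G\eta$ and
$\Phi/(2\eta)+2qL_G\eta$, respectively.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{l:trace} and the Cauchy-Schwarz inequality, Lemma~\ref{l:energy}
applies with $A_s=V_{s-1}-N\sqrt\varsigma$ and $R=\calE\sqrt D$. Setting
\[
U=N\sqrt\varsigma+\frac{2\delta}\eta+2\calE\sqrt D+L_G\eta(18h+1)D,
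\]
we therefore have
\begin{equation}\label{U}
V_t\le U,\qquad\Phi\le\eta U\qquad\mbox{and}\qquad D\le2N\log\Big(\frac U{N\sqrt\varsigma}\Big).
\end{equation}
Since $D$ and $h$ are bounded by constants, Assumption~\ref{a:err} shows that
$\E U$ is finite. It also gives
$\mathbb{E}[\calE\sqrt D]\le\nu_t\sqrt{\E D}+\omega\E D$. Hence, for any $a>0$,
\begin{equation}\label{EU}
\E U\le N\sqrt\varsigma+\frac{2\delta}\eta+\frac{\nu_t^2}{2a}+\E{2aD}+\E{2w_tD}.
\end{equation}
For $w\ge0$ and $u>0$, the inequality $\log v\le v/2$ with
$v=u/(N(\sqrt\varsigma+8w))$ gives
\begin{equation}\label{young}
4Nw\log\Big(\frac u{N\sqrt\varsigma}\Big)\le4Nw\log\Big(1+\frac{8w}{\sqrt\varsigma}\Big)+\frac u4 .
\end{equation}
Let $\lambda=\log(e+3\nu_t/\sqrt{N\varsigma})\ge1$ and $a=\nu_t/\sqrt{8N\lambda}$,
so that $\log(1+8a/\sqrt\varsigma)\le\lambda$. (If $\nu_t=0$, the terms containing
$a$ are simply absent.) We bound the last two terms of \eqref{EU} using \eqref{U}
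and \eqref{young} with $u=U$, once with $w=a$ and once with $w=w_t$. This gives
\[
\tfrac12\E U\le N\sqrt\varsigma+\frac{2\delta}\eta+2\nu_t\sqrt{2N\lambda}
+4N\,\E{w_t\log\Big(1+\frac{8w_t}{\sqrt\varsigma}\Big)}\le\tfrac12\Theta_t .
\]
Thus $\E U\le\Theta_t$, and $\E D\le\Delta_t$ by \eqref{U} and Jensen's inequality.

Because $\Theta_t\ge2N\sqrt\varsigma$, we have $\Delta_t\ge2N\log2\ge N$. For a constant
$w\le w_t$, \eqref{young} with $u=\Theta_t$ gives
$2w\Delta_t\le\frac12\Theta_t+\frac14\Theta_t$. This proves the last sentence of the
theorem. It also shows that
$\E\calE\le\nu_t+\omega\sqrt{\Delta_t}\le\frac16\Theta_t+\omega\Delta_t\le\Theta_t$.
Finally, Lemmas~\ref{l:trace} and \ref{l:rounds} and \eqref{U} give
\[
\Gamma_t\le(\kappa_\circ+1)U+\calE+L_G\eta(h+q)(5\sqrt D+4).
\]
Taking expectations, and using the Cauchy-Schwarz inequality and
$5\sqrt{\Delta_t}+4\le9\sqrt{\Delta_t}$, we obtain \eqref{main}. \hfill$\Box$

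\section*{Appendix 2: Construction of the worst-case example}

We now prove Theorem~\ref{thm:lower}. During $\calS_h$, block $y$ always reads a
small downhill slope, but the motion of $x$ turns this slope uphill before the step
is written. The iterates thereby climb to a plateau, from which $z$ descends slowly.
All functions below are continuously differentiable and piecewise smooth, so that
a bound on their Hessians on the pieces is a Lipschitz constant for their gradients.

\subsection*{Step 1: forcing equal steps}

For an integer $m\ge h$, define
\[
d_m=\eta\sqrt{1-e^{-\Lambda/m}}
\qquad\mbox{and}\qquad
u_{m,k}=\frac{d_m}\eta\sqrt\varsigma\,e^{k\Lambda/(2m)}\quad(k=1,\ldots,m).
\]
By induction, $\varsigma+\sum_{i\le k}u_{m,i}^2=\varsigma e^{k\Lambda/m}$. A component
that successively receives the derivatives $-u_{m,1},\ldots,-u_{m,m}$ therefore
increases by exactly $d_m$ at each update. Since $\Lambda/m\le1$ and
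$\varsigma e^\Lambda\le(L_G\eta/32)^2$,
\begin{equation}\label{dm}
\frac{\eta^2\Lambda}{2m}\le d_m^2\le\eta^2
\qquad\mbox{and}\qquad u_{m,k}\le\frac{L_Gd_m}{32}.
\end{equation}
Let $\varphi(v)=v(1-2|v|)^2$ for $|v|\le\frac12$, and $\varphi(v)=0$ otherwise. Then
$\varphi(0)=0$, $\varphi'(0)=1$, $|\varphi|\le2/27$ and $|\varphi''|\le8$. Set
\[
p_m(v)=-\sum_{k=1}^mu_{m,k}\,d_m\,\varphi\Big(\frac v{d_m}-k+1\Big).
\]
The supports of the terms have disjoint interiors. Hence $p_m$ vanishes at all
multiples of $d_m$ and, by \eqref{dm},
\begin{equation}\label{pm}
p_m'\big((k-1)d_m\big)=-u_{m,k},\qquad p_m'(md_m)=0,\qquad
|p_m''|\le\frac{L_G}4,\qquad|p_m|\le\frac{L_G\eta^2}{432}.
\end{equation}

\subsection*{Step 2: the climb}

Let $a=2h^2d_{2h^3}$, $b=d_h$, $\rho^2=\eta^2h\Lambda$ and $H=L_G\rho^2/54$. Then
$A=\delta+nH$, and \eqref{dm} gives $a\ge\rho$ and $hb\ge\rho/\sqrt2$. For scalars
$x$ and $y$, define
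\[
T(y)=H\sin^2\Big(\frac{\pi y}{2hb}\Big),\qquad
Q(x,y)=\cos^2\Big(\frac{\pi x}a\Big)\,T(y)+\sin^2\Big(\frac{\pi x}a\Big)\,T\big(b\lfloor x/a\rfloor\big).
\]
The function $Q$ is continuously differentiable, because $\sin^2(\pi x/a)$ and its
derivative vanish wherever $\lfloor x/a\rfloor$ jumps. It takes its values in $[0,H]$, and
\[
|Q_{xx}|\le\frac{2\pi^2H}{a^2}\le\frac{2\pi^2H}{\rho^2},\qquad
|Q_{xy}|\le\frac{\pi^2H}{2ahb}\le\frac{\pi^2H}{\sqrt2\rho^2},\qquad
|Q_{yy}|\le\frac{\pi^2H}{2h^2b^2}\le\frac{\pi^2H}{\rho^2}.
\]
Its Hessian thus has norm at most $(2+2^{-1/2})\pi^2H/\rho^2\le L_G/2$. For every integer $r$,
\begin{equation}\label{flat}
Q_x(x,rb)=0\ \mbox{ for }ra\le x\le(r+1)a,\qquad
Q_y\big((r+\tfrac12)a,\cdot\big)=0,\qquad Q_x(ra,\cdot)=0 .
\end{equation}
For $x,y\in\R^n$, we now set
\[
P(x,y)=\sum_{i=1}^n\big[Q(x_i,y_i)+p_{2h^3}(x_i)+p_h(y_i)\big].
\]
Then $P(0)=0$ and $\nabla P$ is Lipschitz continuous with constant $\frac34L_G$. By
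\eqref{pm} and $\delta\ge nL_G\eta^2/100$, we have $-\delta/2\le P\le nH+\delta/2$.
Consequently, arguing as for \eqref{self},
\begin{equation}\label{Pb}
|nH-P|\le A\qquad\mbox{and}\qquad\|\nabla P\|^2\le\tfrac32L_GA .
\end{equation}

Run the updates of $x$ and $y$ prescribed by $\calS_h$ on $P$. We claim that every
pair $(x_i,y_i)$ equals $(ra,rb)$ after $r$ rounds, for $0\le r\le h$, and that the
derivatives received are those of Step~1. Suppose that this holds for some $r<h$.
By \eqref{flat}, $Q$ does not contribute to the derivatives received by $x_i$ in
the next round. By \eqref{pm}, $x_i$ thus makes $2h^2$ steps of length $d_{2h^3}$
and reaches $(r+1)a$. The update of $y$ has delay $h^2$, so its gradient is
evaluated where $x_i=(r+\frac12)a$. There $Q_y=0$, and $y_i$ receives
$-u_{h,r+1}$ and moves to $(r+1)b$. This proves the claim.

At the final point $(x_i,y_i)=(ha,hb)$, we have $P=nH$ and $\nabla P=0$. Moreover
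$\nabla_xP=0$ whenever all $x_i$ equal $ha$. A block only reads iterates that
follow its own last update, so $x$ and $y$ never move again, whatever the rest of
the schedule.

\subsection*{Step 3: the descent}

Let $\gamma=A/(4\eta\sqrt K)$ and $z_*=\delta/(4\gamma)=\delta\eta\sqrt K/A$. By \eqref{AK},
\begin{equation}\label{zs}
\eta^2K\ge z_*^2\ge\frac{216A}{L_G}\ge4\eta^2h .
\end{equation}
Let $\theta$ be the nondecreasing piecewise quadratic function equal to $0$ for $z\le z_*$
and to $1$ for $z\ge2z_*$, with $|\theta'|\le2/z_*$ and $|\theta''|\le4/z_*^2$. Let
$\zeta(0)=0$, and let $\zeta'$ be equal to $\gamma$ for $z\le2\eta\sqrt K$, to $0$ for
$z\ge6\eta\sqrt K$, and affine in between. Then $\zeta\le4\gamma\eta\sqrt K=A$ and
$|\zeta''|\le A/(16\eta^2K)\le A/z_*^2$. Our function is
\[
F(x,y,z)=\big(1-\theta(z)\big)P(x,y)+\theta(z)\,nH-\zeta(z).
\]
We have $F(0)=0$. If $z\le2z_*$, then $F\ge-\delta/2-2\gamma z_*=-\delta$. Otherwise
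$F\ge nH-A=-\delta$. By \eqref{Pb} and \eqref{zs}, the norm of the Hessian of $F$ is at most
\[
\frac34L_G+\frac2{z_*}\sqrt{\frac32L_GA}+\frac{5A}{z_*^2}
\le\Big(\frac34+\frac16+\frac5{216}\Big)L_G<L_G .
\]
Assumptions~\ref{a:low} and \ref{a:smooth} therefore hold.

We finally show by induction that $\partial_zF=\theta'(z)(nH-P)-\zeta'(z)$ equals
$-\gamma$ at every iterate, and that $x$ and $y$ behave as in Step~2. After $k\le K$
updates with derivative $-\gamma$, we have
\[
0\le z\le\eta\sum_{i=1}^ki^{-1/2}\le2\eta\sqrt k ,
\]
so that $\zeta'(z)=\gamma$. During $\calS_h$ we have $k\le h$, and hence $z\le z_*$
by \eqref{zs}. Then $\theta(z)=\theta'(z)=0$, so that $\partial_zF=-\gamma$ and
$\nabla_{x,y}F=\nabla P$. After $\calS_h$, the gradients received by $x$ and $y$
are multiples of those of Step~2 and thus vanish. Hence $P=nH$ and again
$\partial_zF=-\gamma$. We conclude that $\|G_j\|_*\ge\gamma$ for all $j\le t$,
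which is \eqref{lower}. \hfill$\Box$

\section*{Appendix 3: Detailed analysis for non-vanishing variance}

We keep the notation of Appendix~1 and write $e_{j,\ell}=\tG_{j,\ell}-\bG_{j,\ell}$.
Since $D\le N(t+1)$, the iterates and their exact gradients are bounded by
constants. All expectations below are therefore finite.

\llem{l:root}{
Let $\calU$ be one of the operators in \eqref{eucl} and let $\Pi$ be a
preconditioner generated by it. Then, for all $G$ and $G'$,
\[
\big\|(\Pi+\calU(G)^2)^{1/2}-(\Pi+\calU(G')^2)^{1/2}\big\|_2\le\sqrt2\,\|G-G'\|_F .
\]
}

\begin{proof}
In the first two cases, both square roots are diagonal with entries
$(\Pi_{ii}+v^2)^{1/2}$, where $v$ is $\|G\|_F/\sqrt{n_\ell}$ or the norm of a row of
$G$. These entries are $1$-Lipschitz functions of $G$. In the third case we use the
inequality of Araki and Yamagami \cite{AY},
\[
\|(BB^T)^{1/2}-(CC^T)^{1/2}\|_F\le\sqrt2\,\|B-C\|_F ,
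\]
which holds for any two matrices of the same size (rectangular ones being padded
with zeros). It suffices to take $B=[\Pi^{1/2},G]$ and $C=[\Pi^{1/2},G']$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:var}}

On Euclidean blocks, $S_{j,\ell}=Z_{j,\ell}$. Following the idea used for scalar
preconditioners in \cite{WWB}, we compare $\Pi_{j,\ell}$ with an
$\calF_j$-measurable substitute. For $\ell\in\calA_j$, define
\[
\widehat\Pi_{j,\ell}=\Pi_{j-1,\ell}+\calU(\bG_{j,\ell})^2+\sigma^2I,\qquad
C_{j,\ell}=\widehat\Pi_{j,\ell}^{-1/2}\bG_{j,\ell},\qquad
W_{j,\ell}=\ip{\bG_{j,\ell},C_{j,\ell}}\ge0,
\]
as well as $B_{j,\ell}=\Pi_{j,\ell}^{1/2}-\widehat\Pi_{j,\ell}^{1/2}$ and
$W=\sum_{j,\ell}W_{j,\ell}$. Adding $\sigma^2I$ to a positive semidefinite matrix
changes its square root by at most $\sigma$ in spectral norm. Together with
$\widehat\Pi_{j,\ell}\succeq\sigma^2I$ and Lemma~\ref{l:root}, this gives
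\begin{equation}\label{CB}
\|C_{j,\ell}\|_F^2\le\frac{W_{j,\ell}}\sigma
\qquad\mbox{and}\qquad
\|B_{j,\ell}\|_2\le\sqrt2\,\|e_{j,\ell}\|_F+\sigma .
\end{equation}
Taking the inner product of
$\tG_{j,\ell}=(\widehat\Pi_{j,\ell}^{1/2}+B_{j,\ell})Z_{j,\ell}$ with $C_{j,\ell}$, we obtain
\[
\ip{\bG_{j,\ell},Z_{j,\ell}}=W_{j,\ell}+\ip{C_{j,\ell},e_{j,\ell}}-\ip{C_{j,\ell},B_{j,\ell}Z_{j,\ell}} .
\]
Lemma~\ref{l:energy} thus applies with $A_s=\sum_{j<s,\ell}W_{j,\ell}$ and
\[
R=\sum_{\ell=1}^L\max_{s\le t+1}\Big|\sum_{j<s:\,\ell\in\calA_j}\ip{C_{j,\ell},e_{j,\ell}}\Big|
+\sum_{j,\ell}\big|\ip{C_{j,\ell},B_{j,\ell}Z_{j,\ell}}\big| .
\]
For each $\ell$, the inner sum in the first term is a martingale in $s$. By
\eqref{CB}, its increments have conditional variance at most $\sigma W_{j,\ell}$.
By Doob's $L^2$ inequality and the Cauchy-Schwarz inequality, this term has
expectation at most $2\sqrt{\sigma L\,\E W}$. Also by \eqref{CB},
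\[
\Ej{\big|\ip{C_{j,\ell},B_{j,\ell}Z_{j,\ell}}\big|}
\le(1+\sqrt2)\sqrt{\sigma W_{j,\ell}\,\Ej{\|Z_{j,\ell}\|_F^2}},
\]
so the second term has expectation at most $(1+\sqrt2)\sqrt{\sigma\E W\E D}$.
Appendix~1 gives $\E D\le\Delta_t$ and $L\le N\le\Delta_t$. Hence
$2\E R\le9\sqrt{\sigma\Delta_t\E W}$.

Let $U'=2\delta/\eta+2R+L_G\eta(18h+1)D$, so that $\max[W,\Phi/\eta]\le U'$ by
Lemma~\ref{l:energy}. Since $18h+1\le19k_t$,
\[
\E{U'}\le\frac{2\delta}\eta+\frac{81}2\sigma\Delta_t+\frac12\E{U'}+19k_tL_G\eta\Delta_t,
\]
that is $\E{U'}\le\Psi_t$.

Because $\|\calU(G)^2\|_2\le\|G\|_F^2$, Minkowski's inequality gives
$\|\widehat\Pi_{j,\ell}\|_2\le\varsigma+\sigma^2+(\bGam+\calE)^2$. As
$\|\bG_{j,\ell}\|_F^2\le\|\widehat\Pi_{j,\ell}\|_2^{1/2}W_{j,\ell}$, we deduce that
$\bGam^2\le W(\sqrt\varsigma+\sigma+\calE+\bGam)$, and therefore that
\[
\bGam\le W+\sqrt{W(\sqrt\varsigma+\sigma+\calE)} .
\]
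Substituting this in Lemma~\ref{l:rounds} and taking expectations gives
\[
\E{\Gamma_t}\le2\Psi_t+\sqrt{\Psi_t(\sqrt\varsigma+\sigma+\E\calE)}+9k_tL_G\eta\sqrt{\Delta_t}.
\]
The last term is at most $\Psi_t$, and $\E\calE\le\nu_t+\omega\sqrt{\Delta_t}$. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:mom}}

We view \al{DADPREC.MM} as a \dname\ algorithm with oracle $M_{j,\ell}$ and zero
delays, and verify Assumption~\ref{a:err} for it. Let $\mu=1-\beta$ and
$k=\lceil\sqrt\tau\rceil$. We have $M_{j,\ell}-G_{j,\ell}=Y_{j,\ell}+J_{j,\ell}$, where
\begin{align*}
Y_{j,\ell}&=\mu Y_{j',\ell}+\beta e_{j,\ell},\\
J_{j,\ell}&=\mu J_{j',\ell}+\mu(G_{j',\ell}-G_{j,\ell})+\beta(\bG_{j,\ell}-G_{j,\ell}),
\end{align*}
with $Y_{j,\ell}=e_{j,\ell}$ and $J_{j,\ell}=\bG_{j,\ell}-G_{j,\ell}$ at the first
update of a block.

Lemma~\ref{l:dyadic} applies to the intervals $[j',j)$ and, separately, to the
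intervals $[j-\tau_{j,\ell},j)$, all of length at most $\tau\le k^2$. With
$J^2=\sum_{j,\ell}\|J_{j,\ell}\|_{*,\ell}^2$, Minkowski's inequality gives
$J\le\mu J+10kL_G\eta\sqrt D$. Hence $J\le10kL_G\eta\sqrt D/\beta$.

Let $\kappa_F\ge1$ be such that
$\kappa_F^{-1}\|\cdot\|_F\le\|\cdot\|_{*,\ell}\le\kappa_F\|\cdot\|_F$ for all $\ell$. By
Assumption~\ref{a:unb}, the cross terms in $\|Y_{j,\ell}\|_F^2$ have zero
conditional expectation. With $Y^2=\sum_{j,\ell}\|Y_{j,\ell}\|_F^2$, we thus have
\[
\E{Y^2}\le\mu^2\E{Y^2}+\kappa_F^2\big(L\sigma^2+\beta^2\E{\calE^2}\big).
\]
Since $1-\mu^2\ge\beta$, these two bounds show that Assumption~\ref{a:err} holds
for the oracle $M_{j,\ell}$ with
\[
\widehat\nu_t^{\,2}=2\kappa_F^4\Big(\frac{L\sigma^2}\beta+\beta\nu_t^2\Big)
\qquad\mbox{and}\qquad
\widehat\omega^2=2\kappa_F^4\beta\omega^2+\frac{200k^2L_G^2\eta^2}{\beta^2}.
\]
For $\eta=\eta_0\sqrt\beta$, both $\delta/\eta$ and $\widehat\omega$ are
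$\calO(\beta^{-1/2})$, and $\widehat\nu_t=\calO(\beta^{-1/2}+\nu_t\beta^{1/2})$.
Substituting these values and $h_t=0$ in \eqref{Theta} and \eqref{bounded}, and
using $L_G\eta\sqrt{\Delta_t}\le\Theta_t$, completes the proof. \hfill$\Box$

\end{document}
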